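# A sharp condition number threshold for nonlinear systems with one bound, and John's injectivity constant in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible methods for bound-constrained nonlinear systems are known to approach stationary points of the residual, and these need not be solutions. We ask when a solution can be guaranteed. Suppose that one exists, and that on the feasible set the Jacobian is Lipschitz with singular values in $[m,M]$. When a single bound is imposed, the critical value of $M/m$ is exactly 2. Below 2, a strictly feasible inexact Newton method with restarts converges to the solution from every interior point. The rate is quadratic, and the number of evaluations is independent of the dimension, with a very large constant depending on $M/m$. Above 2, every feasible method, even a randomized one, needs exponentially many evaluations in the worst case.

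The positive result rests on the solution of a problem going back to F. John. We prove that an $(m,M)$-isometry from a ball or half-space of a Hilbert space into a Hilbert space is injective whenever $M/m<2$. The constant is best possible in every dimension at least two. For any number of one-sided bounds, we prove uniqueness and a dimension-free error bound when $M/m<\sqrt2$.

**Key words:** bound-constrained equations, inexact Newton methods, global convergence, evaluation complexity, quasi-isometric mappings, injectivity.

## 1 Introduction

We consider the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1}$$
where $\Omega\subseteq\mathbb R^n$ is a closed, possibly unbounded box with nonempty interior, and $F$ is a continuously differentiable map from a neighborhood of $\Omega$ into $\mathbb R^n$. A method is *feasible* if it evaluates $F$ and $F'$ only in $\Omega$, and *strictly feasible* if it does so only in $\mathrm{int}(\Omega)$.

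Our starting point is the affine scaling inexact dogleg method of Bellavia, Macconi and Pieraccini [4], which builds on [3, 6]. It is designed to be strictly feasible and to converge globally and fast, wherever the solution lies. Its global theory [4, Theorem 3.2] shows that limit points are stationary for $\|F\|^2$ on $\Omega$. An interior limit point with nonsingular Jacobian is therefore a solution, but a limit point on the boundary may not be.

Without bounds there is no such gap. If the singular values of $F'$ lie in $[m,M]$ on $\mathbb R^n$, with $m>0$, then $F$ has exactly one zero by Hadamard's theorem. If $F'$ is also Lipschitz, Newton-type methods find it at a cost independent of $n$ [14, 17]. We ask how much of this survives when bounds must be respected. For one bound, the answer changes at $M/m=2$.

Even uniqueness leads to a classical question. John [11, 12] studied $(m,M)$-isometries, that is, local homeomorphisms whose infinitesimal stretching lies between $m$ and $M$. For which ratios $M/m$ must such a map be injective on a ball? For maps between Hilbert spaces John obtained the constant $\sqrt2$ [12]. Gevirtz raised it to $1.439\ldots$ [8] and then to $(1+\sqrt2)^{1/2}=1.553\ldots$ [10], the best published value known to us. Multiplying a polar angle shows that the constant cannot exceed 2. The sharp theorem of [9] concerns a different hypothesis, on the determinant, and yields only $2^{1/n}$ here.

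We prove four results. The last three assume a Lipschitz Jacobian.

1. John's constant for balls and half-spaces is 2, for maps between Hilbert spaces of any dimension at least two, finite or infinite (Theorem 3.2).
2. If $\Omega$ is a half-space, $M/m<2$ and (1) is solvable, then a strictly feasible method finds the solution at a cost independent of $n$ (Theorem 3.3). This holds although spurious local minimizers of $\|F\|$ occur for every ratio greater than 1.
3. If $M/m>2$ and $\Omega\ne\mathbb R^n$, then in the worst case feasible methods need exponentially many evaluations to halve the residual (Theorem 4.1).
4. If no variable has two finite bounds and $M/m<\sqrt2$, then $F$ is injective on $\Omega$, with a dimension-free error bound (Theorem 4.2). Unlike the theorem of Gale and Nikaido [7], this needs no sign conditions on minors.

The first two results come from a new inequality for convex plane curves, which we carry to arbitrary dimension by Reshetnyak's majorization theorem [15]. Besides injectivity, the inequality shows that a Newton path started at the right distance from the bound reveals a direction towards the solution. The basic step of our method is the projected inexact Newton step of [4].

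The lower bound uses the familiar device of hiding a perturbation in a spherical cap, cf. [13]. The closest result is that of Su, Zhang and Zhao [16], who obtain an exponential bound for deterministic methods seeking a stationary point of a uniformly nondegenerate function from queries in a ball. Our contribution there is to match the threshold 2.

Section 2 describes the method, and Section 3 proves the injectivity and convergence theorems. Section 4 treats ratios above 2 and several bounds. Section 5 lists what remains open.

### 1.1 Notation

The Euclidean or Hilbert norm is $\|\cdot\|$, and $B_\rho(y)$ is an open ball. For $x\in\mathbb R^n$ we write $x=(\bar x,(x)_n)$ with $\bar x\in\mathbb R^{n-1}$. The last coordinate vector is $\hat e$, and $P$ is the projection onto $\Omega$. An *evaluation* returns $F$ and $F'$ at one point. Dividing $F$ by $m$, we take $m=1$ and $M=\kappa$. For $1\le\kappa<2$ we set
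$$\varepsilon=2-\kappa,\qquad \mu=\tfrac12\kappa(2-\kappa),$$
so that $\varepsilon/2\le\mu\le\min\{\varepsilon,1/2\}$.

## 2 The method

We use the following assumptions.

**Assumption 1:** $\|v\|\le\|F'(x)v\|\le\kappa\|v\|$ for all $x\in\Omega$ and $v\in\mathbb R^n$.

**Assumption 2:** $F'$ is Lipschitz on $\Omega$ with constant $L>0$.

We first show why descent is not enough. For each $\delta>0$ there are $A>1$ and a smooth $\beta:[0,\infty)\to[0,1]$ with
$$\beta=0\ \text{ on }[0,1],\qquad \beta=1\ \text{ on }[A,\infty),\qquad \rho|\beta'(\rho)|\le\delta. \tag{2}$$
On the upper half of the complex plane, let $F(x)=xe^{i\pi\beta(|x|)}+iA$. The singular values of $F'$ are within $\pi\delta$ of 1, and $iA$ is an interior solution. On the unit disc, however, $F(x)=x+iA$, so the origin is a strict local minimizer of $\|F\|$ on $\Omega$. Started at $i/2$ with exact linear solves, the method of [4] takes only downward vertical steps and never leaves the segment $[0,i/2]$.

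For the rest of this section, let $\Omega=\{x:(x)_n\ge0\}$ and $\kappa<2$. Given $x\in\mathrm{int}(\Omega)$, a target $w$ and $\eta\in(0,1)$, choose $p$ with
$$\|F(x)+F'(x)p-w\|\le\eta\|F(x)-w\|,$$
and put
$$\mathcal N(x,w,\eta)=x+(1-\eta)\big(P(x+p)-x\big)\in\mathrm{int}(\Omega).$$
This is the step (8)–(9) of [4], applied to $F(x)=w$. If $z\in\Omega$ and $F(z)=w$, Assumptions 1 and 2 give $\|x+p-z\|\le\frac L2\|x-z\|^2+2\eta\|x-z\|$. Since $P$ is nonexpansive,
$$\|\mathcal N(x,w,\eta)-z\|\le\Big(\frac L2\|x-z\|+3\eta\Big)\|x-z\|. \tag{3}$$

The *Newton path* from $y$ is the curve $\nu$ with $\nu(0)=y$ and $F(\nu(\sigma))=(1-\sigma)F(y)$. The next procedure follows such paths from several heights and uses them to improve a list of guesses for the first $n-1$ components of the solution. Let
$$K=\lceil48/\varepsilon\rceil,\qquad J=\lceil1152\,\varepsilon^{-2}\ln(16/\varepsilon)\rceil.$$

> **RESTART.** Input: $x\in\mathrm{int}(\Omega)$ with $f=\|F(x)\|>0$.
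>
> 1. Set $N=K\lceil Lf\rceil$ and $\mathcal V_0=\{\bar x\}$. Let $\mathcal H$ be the set of positive multiples of $\varepsilon f/32$ within distance $5f/\varepsilon$ of $(x)_n$.
> 2. For $j=0,\dots,J-1$, form $\mathcal V_{j+1}$ as follows. For each $y\in\mathcal V_j\times\mathcal H$:
>    - set $y_0=y$ and $y_i=\mathcal N\big(y_{i-1},(1-i/N)F(y),1/12\big)$ for $i=1,\dots,N$;
>    - put in $\mathcal V_{j+1}$ the points $\bar y+\frac{\varepsilon}{72}(\bar y_i-\bar y)$ for $i=0,N/K,2N/K,\dots,N$.
> 3. Return a point of $\mathcal V_J\times\mathcal H$ at which $\|F\|$ is least.

> **RESTARTED INTERIOR NEWTON (RIN) METHOD.** Input: $x_0\in\mathrm{int}(\Omega)$, $\kappa$, $L$.
>
> For $k=0,1,\dots$
> 1. Set $f_k=\|F(x_k)\|$. Stop if $f_k=0$.
> 2. If $Lf_k>\varepsilon^2/16$, obtain $x_{k+1}$ by applying RESTART to $x_k$.
> 3. Otherwise set $x_{k+1}=\mathcal N\big(x_k,0,Lf_k/(3\varepsilon)\big)$.

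Every point used is strictly feasible. The Jacobian enters only through inexact linear solves, so the product $F'(x)^TF(x)$ required in [4] is not needed. The lists $\mathcal V_j$ are very long, and the method is meant to establish the threshold rather than to serve as a practical solver.

## 3 Convergence analysis

Section 3.1 proves the planar inequality, and Section 3.2 transfers it to Hilbert spaces. Injectivity follows in Section 3.3 and convergence of the RIN method in Section 3.4. Unless stated otherwise, $1\le\kappa<2$.

### 3.1 Technical results in the plane

Let $C\subset\mathbb R^2$ be compact and convex. If $C$ is a segment, its boundary curve runs along it and back. Let $Z\subset C$ be compact. Let $c:[0,\pi/2]\to\partial C$ be a $\kappa$-Lipschitz path that moves clockwise through less than a full turn, with $c(\pi/2)\in Z$. For an angle $\omega$ put
$$\mathbf e_\omega=(\cos\omega,-\sin\omega),\qquad \mathbf n_\omega=(\sin\omega,\cos\omega),\qquad h_\omega(w)=\min_{q\in Z}\langle w-q,\mathbf n_\omega\rangle .$$
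The function $h_\omega$ is affine and is nonpositive on $Z$. Its zeros in $Z$ are the *support points* for $\omega$.

If $h_\omega$ is positive somewhere on $C$, we call $C_\omega=C\cap\{h_\omega\ge0\}$ a *cap* and $C\cap\{h_\omega=0\}$ its *base*. A clockwise boundary path leaves $\{h_\omega>0\}$ at the end of the base that is furthest in the direction $\mathbf e_\omega$. A counterclockwise path leaves at the other end.

We assume that a continuous real function $s$ is given on the union of the caps, with two properties.

**(P1)** $s$ is 1-Lipschitz on each cap.

**(P2)** If $c(t)$ lies in a cap $C_\omega$ and $q$ is a support point for $\omega$, then $s(c(t))=\sin t$ and
$$\|c(t)-q\|^2\ge(\sin t-s(q))^2+\cos^2t .$$

For a support point $q$ of a cap $C_\omega$, define
$$\varphi_{\omega,q}(w)=s(q)+\langle w-q,\mathbf e_\omega\rangle .$$

**Lemma 3.1.** *If $c(0)\notin\operatorname{conv}Z$, there are an angle $\omega$ with $h_\omega(c(0))>0$ and support points $q^+,q^-$ for $\omega$ such that*
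$$\varphi_{\omega,q^+}(c(0))\le0\le\varphi_{\omega,q^-}(c(0)).$$

*Proof.* Modulo $2\pi$, the angles with $h_\omega(c(0))>0$ form a nonempty open interval $I=(\omega_-,\omega_+)$. Let $I^+$ and $I^-$ be the subsets of $I$ on which a suitable $q^+$, respectively $q^-$, exists. They cover $I$, and they are closed in $I$ because $Z$ is compact and $s$ is continuous. By connectedness it suffices to show that neither is empty.

Let $\omega\uparrow\omega_+$ along a sequence for which support points $q_\omega$ converge to some $q\in Z$. Since $h_{\omega_+}(c(0))=0$, we have $c(0)-q=\xi\mathbf e_{\omega_+}$ for some $\xi$. For $\omega\in I$,
$$0<\langle c(0)-q,\mathbf n_\omega\rangle=\xi\sin(\omega-\omega_+),$$
so $\xi<0$. By (P2), $s(q_\omega)^2\le\|c(0)-q_\omega\|^2-1$. Hence
$$\limsup\varphi_{\omega,q_\omega}(c(0))\le\sqrt{\xi^2-1}+\xi<0,$$
and $I^+\neq\emptyset$. The same argument at $\omega_-$ gives $I^-\ne\emptyset$. $\square$

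The next lemma is where the number 2 enters. Its proof turns a support line around $Z$ while $c$ advances, and follows a quantity that increases along the way.

**Lemma 3.2.** *Let $h_\omega(c(0))>0$, and let $q$ be a support point for $\omega$ with $\varphi_{\omega,q}(c(0))\le0$. Then*
$$\langle c(\pi/2)-c(0),\mathbf e_\omega\rangle\ge\pi\mu/2 .$$

*Proof.* Rotate the plane so that $\omega=0$, and let $D=\operatorname{diam}C$. Fix $T\in(0,\pi/2)$ and $\delta\in(0,1)$ with $D\delta<\cos T$. An index $j$ will refer to the angle $\omega_j=j\delta$. Choose support points $q_j$, with $q_0=q$. Put $H_j(t)=h_j(c(t))$ and, when $C_j$ is a cap,
$$\varphi_j=\varphi_{\omega_j,q_j},\qquad E_j(t)=\varphi_j(c(t))-\sin t .$$
Then $|H_{j+1}-H_j|\le D\delta$, and $E_j$ is 3-Lipschitz.

*Step 1: four geometric facts.*

(i) If $C_j$ is a cap, $H_j(t)\ge0$ and $E_j(t)=0$, then $H_j(t)\ge\cos t$. This follows from (P2), because in this case $\|c(t)-q_j\|^2=H_j(t)^2+(\sin t-s(q_j))^2$.

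(ii) Let $H_j(t)>0$. Since $H_j(\pi/2)\le0$, the function $H_j$ has a first zero $b_j$ after $t$. The part of the boundary curve where $h_j>0$ is a single arc that omits $c(\pi/2)$, so $H_j\le0$ on $[b_j,\pi/2]$. Moreover $c(b_j)=q_j+\xi\mathbf e_j$ with $\xi\ge0$, and (P1) gives $E_j(b_j)\ge0$.

For the other two facts, suppose that $h_j(w)>0$ and $h_{j+1}(w)>0$ for some $w\in C$. Let $p$ be the common zero of $h_j$ and $h_{j+1}$. In the affine coordinates $(h_j,h_{j+1})$, the point $w$ lies in the open positive quadrant, while $q_j$ and $q_{j+1}$ lie on the two nonpositive half-axes. Thus $p$ is in the convex hull of these three points, and so it belongs to both caps. Also $p-q_j$ is a nonnegative multiple of $\mathbf e_j$, and $q_{j+1}-p$ is a nonnegative multiple of $\mathbf e_{j+1}$. By (P1),
$$\varphi_j(p)\ge s(p)\ge\varphi_{j+1}(p). \tag{4}$$

(iii) Since $\mathbf e_j-\mathbf e_{j+1}=\tan(\delta/2)(\mathbf n_j+\mathbf n_{j+1})$, it follows from (4) that
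$$E_j-E_{j+1}\ge\tan(\delta/2)\,(H_j+H_{j+1})\quad\text{on }[0,\pi/2].$$

(iv) If $H_j(t)\le0\le H_{j+1}(t)$, then $E_j(t)\ge-D\delta^2$. Indeed, $c(t)-p$ then lies in the cone spanned by $\mathbf e_j$ and $\mathbf e_{j+1}$, so (4) gives $\varphi_j(c(t))\ge s(p)+\|c(t)-p\|\cos\delta$. On the other hand, (P1) on $C_{j+1}$ gives $\sin t\le s(p)+\|c(t)-p\|$.

*Step 2: switching times.* Apply (ii) with $j=0$ and $t=0$. Since $E_0(0)\le0\le E_0(b_0)$, the function $E_0$ has a last zero $t_0$ in $[0,b_0]$, and $E_0\ge0$ on $[t_0,b_0]$.

Suppose that $t_j$ has been defined and $t_j<T$. By (i), $H_j(t_j)\ge\cos T$, so $H_{j+1}(t_j)>0$. By (iii), $E_{j+1}(t_j)\le-\frac\delta2\cos T$. Let $b_{j+1}$ be the first zero of $H_{j+1}$ after $t_j$. By (ii), $E_{j+1}$ has a last zero $t_{j+1}$ in $[t_j,b_{j+1}]$, and $E_{j+1}\ge0$ on $[t_{j+1},b_{j+1}]$. The Lipschitz bound gives
$$t_{j+1}-t_j\ge\tfrac16\,\delta\cos T. \tag{5}$$

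The construction therefore stops at a first index $N$ with $t_N\ge T$. For $j<N$ we have
$$E_j\ge-D\delta^2\ \text{ on }[t_j,t_{j+1}],\qquad E_j(t_{j+1})\ge\delta\cos t_{j+1}-D\delta^2 . \tag{6}$$
The first inequality holds up to $b_j$ by construction, and beyond $b_j$ by (ii) and (iv). The second follows from (iii), together with (i) for the index $j+1$.

*Step 3: an increasing quantity.* For $t\in(0,\pi/2]$ let $\theta_j=\min\{t+\omega_j,\pi\}$ and
$$\Phi_j(t)=\varphi_0(c(t))-(1-\cos\theta_j)\cot t-\frac{\sin\theta_j}{\sin t}\,E_j(t).$$
Direct substitution gives $\Phi_0(t)=\tan(t/2)\ge\mu t$.

Let $1\le j<N$ and $t\in[t_j,t_{j+1}]$. Where $t+\omega_j>\pi$, we have $\Phi_j=\varphi_0\circ c-2\cot t$, so $\Phi_j'\ge2-\kappa\ge\mu$ almost everywhere. Where $t+\omega_j<\pi$, put
$$\lambda=\frac{\sin\theta_j}{\sin t}=\cos\omega_j+\sin\omega_j\cot t .$$
Then, almost everywhere,
$$\Phi_j'=\langle c',\mathbf e_0-\lambda\mathbf e_j\rangle+\frac{1-\cos(t+\omega_j)}{\sin^2t}+\frac{\sin\omega_j}{\sin^2t}\,E_j .$$
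Since $\|\mathbf e_0-\lambda\mathbf e_j\|=\sin\omega_j/\sin t$, the sum of the first two terms is at least
$$\frac{1-\cos t\cos\omega_j-(\kappa-1)\sin t\sin\omega_j}{\sin^2t}\ \ge\ \frac{1-\sqrt{1-2\mu\sin^2t}}{\sin^2t}\ \ge\ \mu .$$
Here we used the Cauchy–Schwarz inequality and $1-(\kappa-1)^2=2\mu$. In both cases, by (6),
$$\Phi_j'\ge\mu-D\delta^2/\sin^2t\quad\text{a.e. on }[t_j,t_{j+1}]. \tag{7}$$

Now let $0\le j<N$ and $t=t_{j+1}$. Then $E_{j+1}(t)=0$ and $\cos\theta_j-\cos\theta_{j+1}\le\delta\sin\theta_j+\delta^2$. The second inequality in (6) gives
$$\Phi_{j+1}(t_{j+1})-\Phi_j(t_{j+1})\ge-(D+1)\,\delta^2/\sin t_{j+1}. \tag{8}$$

By (5), $t_j\ge j\delta\cos T/6$ and $N=O(1/\delta)$. For fixed $T$, the error terms in (7) therefore integrate to $O(\delta)$, and those in (8) sum to $O(\delta\ln(1/\delta))$. As $E_N(t_N)=0$,
$$\varphi_0(c(t_N))\ge\Phi_N(t_N)\ge\mu t_N-O(\delta\ln(1/\delta)).$$
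Recall that $T\le t_N\le\pi/2$. Letting $\delta\to0$ and then $T\to\pi/2$ gives $\varphi_0(c(\pi/2))\ge\pi\mu/2$. Since $\varphi_0(c(0))\le0$, the lemma follows. $\square$

### 3.2 Reduction to the plane

In this subsection $\Omega$ is a closed convex subset of a real Hilbert space. An *arch of radius $\varrho$* consists of a $\varrho$-Lipschitz path $\gamma:[-\pi/2,\pi/2]\to\Omega$ with both ends on $\partial\Omega$, and a 1-Lipschitz function $S:\Omega\to\mathbb R$, such that
$$S(\gamma(t))=\varrho\sin t,\qquad \|\gamma(t)-z\|^2\ge(\varrho\sin t-S(z))^2+\varrho^2\cos^2t\quad(z\in\partial\Omega). \tag{9}$$
In particular $\gamma(t)\in\mathrm{int}(\Omega)$ for $|t|<\pi/2$. A semicircle orthogonal to the boundary of a half-space is an arch, with $S$ the coordinate along its diameter. Balls also have arches.

**Lemma 3.3.** *Any two distinct boundary points $a,b$ of a closed ball are the ends of an arch with $\pi\varrho\ge\|a-b\|$.*

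*Proof.* Let $\gamma$ be the circular arc, or diameter, that joins $a$ to $b$ inside the ball and is orthogonal to the sphere. Give it constant speed, and call its length $\pi\varrho$. It is less than a semicircle, so its curvature is at most $1/\varrho$. Hence
$$\|\gamma(t)-\gamma(t')\|\ge2\varrho\sin(|t-t'|/2). \tag{10}$$

An inversion centered at $a$ turns the sphere into a hyperplane, and $\gamma$ into a perpendicular ray starting at the image of $b$. For $x=\gamma(t)$ and $z$ on the sphere, Pythagoras' theorem and the distance formula for inversions give
$$\|x-z\|^2\|a-b\|^2=\|z-a\|^2\|x-b\|^2+\|z-b\|^2\|x-a\|^2 .$$
Put $\alpha=\langle z-a,b-a\rangle/\|b-a\|^2$ and $S(z)=\varrho(2\alpha-1)$. Using (10), we get
$$\begin{aligned}\|x-z\|^2&\ge\alpha^2\|x-b\|^2+(1-\alpha)^2\|x-a\|^2\\&\ge2\varrho^2\big[\alpha^2(1-\sin t)+(1-\alpha)^2(1+\sin t)\big]\\&=(\varrho\sin t-S(z))^2+\varrho^2\cos^2t .\end{aligned}$$

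Set $S(\gamma(t))=\varrho\sin t$. By (10), $S$ is 1-Lipschitz on the arc, and also on the sphere since $2\varrho\le\|a-b\|$. By the last display it is 1-Lipschitz on their union. McShane's formula extends it to the ball with the same constant. $\square$

We need the following case of Reshetnyak's majorization theorem.

**Theorem 3.1** ([15]; see also [1]). *For every closed rectifiable curve $\Gamma$ in a Hilbert space $Y$ there are a compact convex set $C\subset\mathbb R^2$, possibly degenerate, and a 1-Lipschitz map $R:C\to Y$ that carries the boundary curve of $C$ onto $\Gamma$ and preserves its arc length.*

**Proposition 3.1.** *Let $(\gamma,S)$ be an arch of radius 1 in $\Omega$, and put $a=\gamma(-\pi/2)$, $y=\gamma(0)$, $b=\gamma(\pi/2)$. Let $F$ map $\Omega$ homeomorphically onto a subset of a Hilbert space. Suppose that $F(\mathrm{int}(\Omega))$ is open, and that $F$ multiplies the length of each path by a factor in $[1,\kappa]$. Then:*

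*(a) $\|F(b)-F(a)\|\ge\pi\mu$.*

*(b) There is $\sigma_*\in(0,1]$ such that $\nu(\sigma)=F^{-1}\big((1-\sigma)F(y)+\sigma F(b)\big)$ is defined on $[0,\sigma_*]$, and*
$$S(\nu(\sigma_*))\ge\frac{\pi\mu}{2\|F(b)-F(y)\|}.$$

*Proof.* Let $I=[-\pi/2,\pi/2]$ for (a), and $I=[0,\pi/2]$ for (b). Close the curve $F\circ\gamma|_I$ with a straight segment and apply Theorem 3.1. We obtain $C$, $R$ and a $\kappa$-Lipschitz path $c:I\to\partial C$, which we may take clockwise, with $R\circ c=F\circ\gamma$. The remaining boundary arc is no longer than the distance between its ends, because $R$ is 1-Lipschitz. So it is a segment, and $R$ maps it isometrically onto the closing segment.

Let
$$Z=\{w\in C:R(w)\notin F(\mathrm{int}(\Omega))\}.$$
This set is compact, and $c(t)\in Z$ exactly when $|t|=\pi/2$. The map $G=F^{-1}\circ R$ is continuous on $R^{-1}(F(\Omega))$ and does not increase lengths.

For a cap $C_\omega$, the convex set $C\cap\{h_\omega>0\}$ misses $Z$, so $G$ is defined and 1-Lipschitz on it. By completeness it extends to the closure $C_\omega$, with values in $\Omega$ and with $F\circ G=R$. Thus $G$ itself is defined and 1-Lipschitz on $C_\omega$, and it sends support points to $\partial\Omega$. By (9), the function $s=S\circ G$ satisfies (P1) and (P2), the latter for all $t\in I$.

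Suppose first that $c(0)\in\operatorname{conv}Z$. Then $c(0)$ is an inner point of a boundary segment with both ends in $Z$. The boundary curve therefore leaves $c(0)$ in two opposite directions, and in each it is straight until it meets $Z$. In case (a) this makes $c$ straight, so
$$\|F(b)-F(a)\|=\operatorname{length}(c)\ge\operatorname{length}(\gamma)\ge2\ge\pi\mu .$$
In case (b) it is impossible, since both directions would point towards $c(\pi/2)$.

We may thus assume $c(0)\notin\operatorname{conv}Z$, and take $\omega,q^\pm$ from Lemma 3.1. Lemma 3.2 with $q^+$ gives
$$\Lambda:=\langle c(\pi/2)-c(0),\mathbf e_\omega\rangle\ge\pi\mu/2 .$$

For (a), reflect the plane so as to reverse $\mathbf e_\omega$ and fix $\mathbf n_\omega$, and replace $t$ by $-t$ and $s$ by $-s$. Lemma 3.2 now applies with $q^-$ and gives $\langle c(0)-c(-\pi/2),\mathbf e_\omega\rangle\ge\pi\mu/2$. Adding the two inequalities,
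$$\|F(b)-F(a)\|=\|c(\pi/2)-c(-\pi/2)\|\ge\pi\mu .$$

For (b), the straight side from $c(0)$ to $c(\pi/2)$ meets the base of $C_\omega$ at a point
$$w=c(0)+\sigma_*\big(c(\pi/2)-c(0)\big).$$
The segment $[c(0),w]$ lies in the cap, so $\nu$ is defined on $[0,\sigma_*]$, and $S(\nu(\sigma_*))=s(w)$. This side runs counterclockwise, so $q^-=w+\xi\mathbf e_\omega$ with $\xi\ge0$. The inequality $\varphi_{\omega,q^-}(c(0))\ge0$ reads
$$s(q^-)\ge\langle q^--c(0),\mathbf e_\omega\rangle=\sigma_*\Lambda+\xi\ge0. \tag{11}$$
By (11) and (P1), $s(w)\ge\sigma_*\Lambda$. By (11) and (P2) at $t=0$, we have $h_\omega(c(0))\ge1$. Hence $\sigma_*\|F(b)-F(y)\|=\|w-c(0)\|\ge1$, which proves (b). $\square$

### 3.3 Injectivity and a global error bound

Let $X,Y$ be real Hilbert spaces and $U\subset X$ open. A map $F:U\to Y$ is an *$(m,M)$-isometry* if it is a local homeomorphism onto an open set and, at each $x\in U$, the lower and upper limits of $\|F(x')-F(x)\|/\|x'-x\|$ as $x'\to x$ lie in $[m,M]$. Such a map multiplies lengths of paths by factors in $[m,M]$ [11]. We recall a standard lifting fact, cf. [11].

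**Lemma 3.4.** *Let $F$ be a local homeomorphism from an open set $U\supset B_d(x)$ into a Banach space, and suppose that $F$ does not shorten paths. If a path from $x$ to $x'$ is mapped to a closed curve of length less than $d$, then $x'=x$.*

*Proof.* Every path of length less than $d$ from $F(x)$ lifts to a path from $x$, since a partial lift is no longer than the path and so has a limit in $B_d(x)$. Shrink the closed curve homothetically to $F(x)$. By the monodromy theorem all the lifts end at the same point, and the last lift is constant. $\square$

**Theorem 3.2.** *Let $U$ be an open ball or open half-space of $X$, and let $F:U\to Y$ be an $(m,M)$-isometry with $M<2m$. Then*
$$\|F(a)-F(b)\|\ge\frac{M(2m-M)}{2m}\,\|a-b\|\qquad(a,b\in U). \tag{12}$$
*If $\dim X\ge2$ and $M>2m$, there is an $(m,M)$-isometry $U\to X$ that is not injective.*

*Proof.* Normalize $m=1$ and $M=\kappa$, so that the constant in (12) is $\mu$. Any two points of an open half-space lie in a ball contained in it. We may therefore take $U=B_1(0)$.

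Suppose that $F$ is injective on $B_r(0)$, and let $a\ne b$ lie in this ball. There is a closed ball $\Omega\subset B_r(0)$ with $a,b\in\partial\Omega$: shrink $B_r(0)$ towards its center until one of the points is on the sphere, and then shrink it towards that point. Lemma 3.3 and Proposition 3.1(a), after rescaling by $\varrho$, give
$$\|F(a)-F(b)\|\ge\pi\varrho\mu\ge\mu\|a-b\| .$$
So (12) holds on $B_r(0)$.

Let $r\in(0,1]$ be the largest radius for which $F$ is injective on $B_r(0)$. Suppose that $r<1$. Put $d=(1-r)/2$, and let $a\ne b$ lie in $B_{r+\delta}(0)$, where $0<\delta<d$. If $\|a-b\|<d/\kappa$, then $F(a)\ne F(b)$ by Lemma 3.4. Otherwise, move both points by at most $\delta$ into $B_r(0)$ to obtain
$$\|F(a)-F(b)\|\ge\mu(d/\kappa-2\delta)-2\kappa\delta .$$
This is positive for small $\delta$, contradicting the choice of $r$. Hence $r=1$.

For the last claim we use the classical example. In a plane of $X$ take the map $(\rho,\theta)\mapsto(\rho,\kappa\theta)$, $|\theta|<\pi/2$, and extend it by the identity on the orthogonal complement. It is a $(1,\kappa)$-isometry of a half-space. For $\kappa>2$ it identifies two points, and these lie in a ball contained in the half-space. $\square$

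In particular, let $\Omega\subset\mathbb R^n$ be a closed half-space on which Assumption 1 holds with $\kappa<2$. By continuity, (12) holds on $\Omega$. So (1) has at most one solution $x^*$, and if it exists,
$$\|x-x^*\|\le 2\|F(x)\|/\varepsilon\qquad(x\in\Omega). \tag{13}$$

### 3.4 Global convergence: main result

Here $\Omega=\{x\in\mathbb R^n:(x)_n\ge0\}$. The next lemma says that a Newton path started at the right height makes definite horizontal progress towards the solution at some moment before it leaves $\Omega$.

**Lemma 3.5.** *Let Assumption 1 hold with $\kappa<2$, and let $x^*$ solve (1). Let $y=x^*+d(\rho\hat e-v)$, where $d>0$, $v$ is a unit vector orthogonal to $\hat e$, and $1\le\rho\le1+\varepsilon/4$. Then $\|F(y)\|\le2\sqrt2\,d$. The Newton path $\nu$ from $y$ exists in $\Omega$ on an interval $[0,\sigma_*]\subseteq[0,1]$ such that*
$$\langle\nu(\sigma_*)-y,v\rangle\ge\varepsilon d/4 .$$

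*Proof.* Let $W=\operatorname{diag}(1,\dots,1,\rho)$ and $\tilde F(x)=F(x^*+dWx)/d$. This map satisfies Assumption 1 on $\Omega$ with $\tilde\kappa=2-\varepsilon/2$, since $\rho\kappa\le\tilde\kappa$. By Theorem 3.2 it meets the hypotheses of Proposition 3.1. Take the arch
$$\gamma(t)=(\sin t-1)v+\hat e\cos t,\qquad S(x)=1+\langle x,v\rangle .$$
Then $\tilde F(\gamma(\pi/2))=0$, and $\tilde F(\gamma(0))=F(y)/d$ has norm at most $\sqrt2\,\tilde\kappa$. Proposition 3.1(b) gives
$$\frac{\langle\nu(\sigma_*)-y,v\rangle}{d}\ge\frac{\pi(2-\tilde\kappa)}{4\sqrt2}\ge\frac\varepsilon4 .\qquad\square$$

**Theorem 3.3.** *Let $\Omega=\{x:(x)_n\ge0\}$, let Assumptions 1 and 2 hold with $\kappa<2$, and let (1) have a solution $x^*$. From every $x_0\in\mathrm{int}(\Omega)$, the RIN method stops at $x^*$ or converges to it Q-quadratically. For each $\tau>0$ it reaches $\|F(x_k)\|\le\tau$ within*
$$C(\kappa)\,L\|F(x_0)\|+\log_2\log_2\Big(2+\frac1{L\tau}\Big)+2$$
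*evaluations, all in $\mathrm{int}(\Omega)$, and at most as many inexact linear solves. The constant $C(\kappa)=\exp\big(O(\varepsilon^{-2}\ln^2(2/\varepsilon))\big)$ does not depend on $n$.*

*Proof.* We first show that RESTART halves the residual. Let $d_j$ be the distance from $\bar x^*$ to $\mathcal V_j$. The index $i=0$ in step 2 ensures $\mathcal V_j\subseteq\mathcal V_{j+1}$, so $d_j\le d_0\le2f/\varepsilon$ by (13).

Suppose that $d=d_j>f/8$. The interval $(x^*)_n+[d,(1+\varepsilon/4)d]$ is longer than $\varepsilon f/32$ and lies within $5f/\varepsilon$ of $(x)_n$. It therefore meets $\mathcal H$, and some $y\in\mathcal V_j\times\mathcal H$ has the form required in Lemma 3.5.

For this $y$ put $\ell=\|F(y)\|/N$. Then $\ell\le3d/N\le1/(8L)$. The path $\nu$ has speed at most $\|F(y)\|$. If $\|y_{i-1}-\nu((i-1)/N)\|\le\ell$ and $i/N\le\sigma_*$, then $\|y_{i-1}-\nu(i/N)\|\le2\ell$, and by (3) the next step at least halves this distance. By induction,
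$$\|y_i-\nu(i/N)\|\le\ell\qquad\text{whenever }i/N\le\sigma_* .$$

Take the largest multiple $i$ of $N/K$ with $i/N\le\sigma_*$. Then $\|y_i-\nu(\sigma_*)\|\le2\|F(y)\|/K\le\varepsilon d/8$. Consequently
$$\langle y_i-y,v\rangle\ge\varepsilon d/8,\qquad \|y_i-y\|\le(1+1/N)\|F(y)\|\le3d .$$
Since $\bar x^*-\bar y=d\bar v$, the corresponding point of $\mathcal V_{j+1}$ gives
$$d_{j+1}^2\le d^2\Big(1-\frac{2\varepsilon^2}{72\cdot8}+\frac{9\varepsilon^2}{72^2}\Big)=d_j^2\Big(1-\frac{\varepsilon^2}{576}\Big).$$
The choice of $J$ now forces $d_J\le f/8$. As $\mathcal H$ has an element within $f/32$ of $(x^*)_n$, some point of $\mathcal V_J\times\mathcal H$ is within $f/4$ of $x^*$. Its residual is at most $f/2$.

To count evaluations, let $B=(320\varepsilon^{-2}+1)(K+1)$. Then $|\mathcal H|(K+1)\le B$ and $|\mathcal V_j|\le B^j$, so one call uses at most $2B^{J+1}\lceil Lf\rceil$ evaluations. Calls occur only when $Lf>\varepsilon^2/16$, and then $\lceil Lf\rceil\le17\varepsilon^{-2}Lf$. Since $f$ is halved each time, the calls made before step 3 of the method is first used cost at most $68\varepsilon^{-2}B^{J+1}Lf_0$ in total. This defines $C(\kappa)$.

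Finally, suppose that $Lf_k\le\varepsilon^2/16$. By (3) and (13),
$$\|x_{k+1}-x^*\|\le\frac{2Lf_k}{\varepsilon}\|x_k-x^*\|\le\frac{4L}{\varepsilon}\|x_k-x^*\|^2,\qquad f_{k+1}\le\frac{8L}{\varepsilon^2}f_k^2 .$$
The number $\psi_k=8Lf_k/\varepsilon^2$ is at most $1/2$ and satisfies $\psi_{k+1}\le\psi_k^2$. Hence RESTART is not called again, and $f_{k+i}\le2^{-2^i}/L$. This gives the remaining terms of the bound. $\square$

## 4 Larger condition numbers and several bounds

### 4.1 An exponential lower bound above 2

The hard problems below have a unique solution, so the obstruction is not merely the loss of injectivity.

**Theorem 4.1.** *For every $\kappa>2$ there are $c_1,c_2>0$ with the following property. Let $n\ge2$, and let $\Omega\ne\mathbb R^n$ be a box with nonempty interior. There are $x_0\in\mathrm{int}(\Omega)$, $L>0$ and a family of smooth maps $F:\mathbb R^n\to\mathbb R^n$ such that:*

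*(a) each map satisfies Assumptions 1 and 2 with $L\|F(x_0)\|\le c_1$, and has exactly one zero, which lies in $\mathrm{int}(\Omega)$;*

*(b) for every randomized feasible method using at most $Q$ evaluations, there is a map in the family on which the probability of returning $x\in\Omega$ with $\|F(x)\|\le\frac12\|F(x_0)\|$ is at most $(Q+1)e^{-c_2n}$.*

*Proof.* Fix a small $\delta>0$, and take $A,\beta$ from (2). Rescaling $F$ to $\lambda F(\cdot/\lambda)$ changes neither $\kappa$ nor $L\|F(x_0)\|$. Placing the origin in the relative interior of a facet, we may therefore assume that $\Omega\subseteq\{(x)_n\ge0\}$, with equality inside $B_{A^2}(0)$. Let $x_0=\hat e$.

Choose a smooth $2\pi$-periodic function $\chi$ with values in $[0,2]$ such that
$$\chi=0\ \text{ on }[-\pi/2,\delta],\qquad \chi(\pi/2-\delta)=\pi/2+\delta,\qquad -\tfrac23\le\chi'\le1+3\delta,$$
and $\chi'\ge0$ on $[-\pi/2,\pi/2]$. For a unit vector $v\perp\hat e$, write $x=\rho(\hat e\cos\theta+v\sin\theta)+x^\perp$ with $x^\perp$ orthogonal to $\hat e$ and $v$. Let $\Psi_v$ keep $\rho$ and $x^\perp$ fixed and replace $\theta$ by $\theta+a(x)\chi(\theta)$, where
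$$a(x)=\beta(\rho)\big(1-\beta(\|x\|/A)\big).$$
Put $F_v=(\Psi_v+A\hat e)/(1-4\delta)$.

In orthonormal polar frames, $\Psi_v'$ is $\operatorname{diag}(1,1+a\chi',1,\dots,1)$ plus a matrix of norm $\rho\chi\|\nabla a\|\le4\delta$. For small $\delta$, the singular values of $F_v'$ thus lie in $[1,\kappa]$ on $\Omega$ and in $[1/4,3]$ on $\mathbb R^n$. By Hadamard's theorem $F_v$ has exactly one zero. It is the interior point with $\rho=A$, $\theta=\pi/2-\delta$ and $x^\perp=0$.

The vector $\Psi_v(x)-x$ vanishes for $\|x\|\ge A^2$. It is a combination of $v$ and $\hat e$ whose coefficients are fixed smooth functions of $\langle x,v\rangle$, $(x)_n$ and $\|x\|^2$. Hence $F_v'$ has a Lipschitz constant on $\mathbb R^n$ that depends only on $\delta$. This proves (a).

Let $F_\circ(x)=(x+A\hat e)/(1-4\delta)$, and note that $\|F_\circ\|>\frac12\|F_v(x_0)\|$ on $\Omega$. The maps $F_v$ and $F_\circ$ have the same values and derivatives at all points of $\Omega$ outside
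$$W_v=\{x:\|x\|\le A^2,\ \langle x,v\rangle\ge\sin\delta\}.$$
Let $v$ be uniformly distributed. For fixed $x$, the spherical cap estimate [2, Lemma 2.2] bounds the probability that $x\in W_v$ by
$$\exp\big(-(n-1)\sin^2\delta/(2A^4)\big)\le e^{-c_2n},\qquad c_2=\sin^2\delta/(4A^4).$$

Fix the random choices of the method and run it on $F_\circ$. This determines at most $Q+1$ points, counting the output. Unless one of them lies in $W_v$, the run on $F_v$ is identical and fails. A union bound and averaging over the random choices prove (b). $\square$

The maps $F_v$ have uniformly invertible, Lipschitz Jacobians on all of $\mathbb R^n$. The method of [14], which may leave $\Omega$, therefore solves them at a cost independent of $n$. The exponential cost is due to feasibility alone.

### 4.2 Any number of one-sided bounds

No threshold greater than 1 gives uniqueness on all boxes, as the map $(\theta,\rho)\mapsto\rho e^{i\theta}$ on $[0,7]\times[1,\kappa]$ shows. For one-sided bounds, which are the kind used in seven of the eight test problems of [4], there is such a threshold, and it does not depend on their number. Its value $\sqrt2$ is the one obtained in [10] for maps of a Hilbert ball into a Banach space. To handle corners we choose an inward translation by a fixed point argument.

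We use Browder's theorem [5]: if $Q\subset\mathbb R^n$ is compact and convex and $g:[0,1]\times Q\to Q$ is continuous, then $\{(\lambda,y):g(\lambda,y)=y\}$ has a connected subset meeting both $\lambda=0$ and $\lambda=1$.

**Theorem 4.2.** *Let $\Omega$ be a box in which no variable has two finite bounds. Let Assumption 2 hold, let $F'$ be nonsingular on $\Omega$, and suppose that $\|F'(x)^{-1}F'(x')\|\le\kappa<\sqrt2$ for all $x,x'\in\Omega$. Put $\|w\|_*=\sup_{x\in\Omega}\|F'(x)^{-1}w\|$. Then*
$$\|F(a)-F(b)\|_*\ge\kappa\big(1-\sqrt{\kappa^2-1}\big)\|a-b\|\qquad(a,b\in\Omega).$$
*In particular, under Assumptions 1 and 2 with $\kappa<\sqrt2$, this holds with the Euclidean norm on the left.*

*Proof.* After changing signs, all finite bounds are lower bounds. After scaling, $\|b-a\|=1$. Note that $\|v\|\le\|F'(x)v\|_*\le\kappa\|v\|$.

For a vector $y\ge0$, let $w_y=F(b+y)-F(a+y)$, so that $\|w_y\|_*\le\kappa$. Solve
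$$\xi_y'=F'(P(\xi_y))^{-1}w_y,\qquad \xi_y(0)=a+y,$$
on $[0,1]$. The right-hand side is bounded and Lipschitz, so $\xi_y$ depends continuously on $y$. Put
$$\zeta_y(\sigma)=\xi_y(\sigma)-y-a-\sigma(b-a),\qquad (T(y))_i=\max_{0\le\sigma\le1}|(\zeta_y(\sigma))_i|\le3 .$$
Apply Browder's theorem to $g(\lambda,y)=4\lambda(1,\dots,1)+T(y)$ on $Q=[0,7]^n$, and call the resulting connected set $\Sigma$.

On $\Sigma$ we have $\xi_y(\sigma)\ge a+\sigma(b-a)$ componentwise. So $\xi_y$ stays in $\Omega$, and $F(\xi_y(1))=F(b+y)$. As $F$ is locally injective, the condition $\xi_y(1)=b+y$ is both open and closed in $\Sigma$.

This condition holds when $\lambda=1$. Indeed, in that case $B_4(b+y)\subset\Omega$. The segment from $b+y$ to $a+y$, followed by $\xi_y$, is mapped to a closed curve of $*$-length at most $2\kappa<4$, and Lemma 3.4 applies.

The condition therefore also holds at a point of $\Sigma$ with $\lambda=0$. There $y=T(y)$ and $\zeta_y(0)=\zeta_y(1)=0$, so $(y)_i\le\frac12\int_0^1|(\zeta_y')_i|$. With $\Lambda=\|w_y\|_*$,
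$$4\|y\|^2\le\int_0^1\|\zeta_y'\|^2=\int_0^1\|\xi_y'\|^2-1\le\Lambda^2-1 .$$
Hence
$$\|F(b)-F(a)\|_*\ge\Lambda-2\kappa\|y\|\ge\Lambda-\kappa\sqrt{\Lambda^2-1}.$$
The last expression is decreasing for $\Lambda\ge1$, and $\Lambda\le\kappa$. This proves the inequality. Under Assumption 1 the hypothesis on $F'$ holds and $\|w\|_*\le\|w\|$. $\square$

## 5 Final remarks

For solvable systems with one bound and a Lipschitz Jacobian, the ratio $M/m=2$ separates a dimension-free cost from an exponential one. The same ratio is the critical value for injectivity on balls and half-spaces of Hilbert spaces. Below it, spurious stationary points can trap a descent method, but a feasible method can still escape them.

Three questions remain open. We have not treated the endpoint $M/m=2$. We do not know whether $C(\kappa)$ can be made polynomial in $1/(2-\kappa)$. Finally, for the orthant we have only placed the dimension-free injectivity constant in $[\sqrt2,2]$. The proof of Theorem 4.2 is not constructive, and it does not decide whether an efficient feasible method exists there for some fixed $\kappa>1$.

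## References

[1] S. Alexander, V. Kapovitch, and A. Petrunin, *Alexandrov Geometry: Foundations*, Graduate Studies in Mathematics 236, AMS, 2024.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[3] S. Bellavia, M. Macconi, and B. Morini, *An affine scaling trust-region approach to bound-constrained nonlinear systems*, Appl. Numer. Math., 44 (2003), pp. 257–280.

[4] S. Bellavia, M. Macconi, and S. Pieraccini, *On affine scaling inexact dogleg methods for bound-constrained nonlinear systems*, Pubblicazione n. 5/2009, Dipartimento di Energetica, Università di Firenze.

[5] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasil. Math., 4 (1960), pp. 183–191.

[6] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM J. Optim., 6 (1996), pp. 418–445.

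[7] D. Gale and H. Nikaido, *The Jacobian matrix and global univalence of mappings*, Math. Ann., 159 (1965), pp. 81–93.

[8] J. Gevirtz, *On the univalence of quasi-isometric mappings*, Rev. Colombiana Mat., 7 (1973), pp. 125–132.

[9] J. Gevirtz, *A sharp condition for univalence in Euclidean spaces*, Proc. Amer. Math. Soc., 57 (1976), pp. 261–265.

[10] J. Gevirtz, *Injectivity of quasi-isometric mappings of balls*, Proc. Amer. Math. Soc., 85 (1982), pp. 345–349.

[11] F. John, *On quasi-isometric mappings, I*, Comm. Pure Appl. Math., 21 (1968), pp. 77–110.

[12] F. John, *On quasi-isometric mappings, II*, Comm. Pure Appl. Math., 22 (1969), pp. 265–278.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optim. Methods Softw., 22 (2007), pp. 469–483.

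[15] Yu. G. Reshetnyak, *Inextensible mappings in a space of curvature no greater than K*, Siberian Math. J., 9 (1968), pp. 683–689.

[16] H. Su, L. Zhang, and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[17] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, 2026.
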